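\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Empirical Coordination with Three Nodes and One Link\\
Cannot Be Approximated at Any Tolerance Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider empirical coordination under a total variation fidelity criterion in acyclic networks whose nodes may both observe a memoryless source and act. The finite alphabets and the rational distributions are the input to the problem. Fix a tolerance $\Delta<1$ and a factor $K\geq2$. We prove that, already for three nodes and one link, no algorithm can distinguish targets that are perfectly achievable at a given rate $R$ from targets that need rate at least $KR$ to be approached within $\Delta$. This classifies the topologies of the model. With no links or at most two nodes, the optimal fidelity has a computable single-letter formula. For every other topology, no algorithm approximates the optimal sum rate within a constant factor, or the optimal fidelity within an additive constant below $1/2$.
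\end{abstract}

\section{Introduction}

The nodes of a network observe correlated data and must act so that data and actions together follow a prescribed joint distribution. Cuff, Permuter and Cover \cite{cuff} asked how much communication this takes. In their notion of empirical coordination, the joint type of a long block has to converge to the target. They solved several networks, among them one with a single link and an isolated third node that observes nothing. For other three-node networks, inner and outer bounds were given in \cite{cuff,bereyhi}.

Kramer and Savari \cite{kramer} allowed the joint type to miss the target. Mylonakis, Stavrou and Skoglund \cite{mylonakis} studied this relaxation for general networks, with a tolerance $\Delta$ on the expected total variation distance. They showed that it amounts to perfect coordination to some distribution within distance $\Delta$ of the target. Their formula can be evaluated when the perfect coordination region is known. It leaves open whether tolerance helps when that region is not known. One may hope that a generous tolerance, together with a generous margin in rate, permits at least a rough solution for every network.

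Several impossibility results bear on this hope. The capacity of finite-state channels cannot be approximated \cite{elkouss}, and solvability in network coding is undecidable \cite{li}. Recent preprints obtain uncomputability in memoryless settings. See \cite{gaussian} for Gaussian networks and an account of the discrete interference channel, and \cite{quantum} for quantum capacity. Uncomputability of an optimum does not, however, exclude a rough solution. Indeed, if perfect coordination is possible at rate $R$, then time sharing meets the tolerance $\Delta$ at rate $(1-\Delta)R$. A hardness gap that is a small fraction of the rate is therefore absorbed by a small tolerance.

This paper shows that a rough solution is impossible as soon as there are three nodes and one link, provided that nodes may both observe and act and that the alphabets are part of the input. The statement holds for every fixed $\Delta<1$ and every fixed factor in rate. The remaining topologies are solved by standard arguments, which gives a complete classification. To our knowledge, neither this gap nor the classification was known.

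The proof relies on two deep results. One is the theorem of Bowen, Chapman and Vidick \cite{bcv}, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}. The other is the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{pfr}. Our gap amplification follows the parallel repetition method of Dinur, Steurer and Vidick \cite{ds,dsv}, with a rounding argument that goes back to Connes \cite{connes} (see also \cite{vidick}). Freiman-type theorems were used to linearize functions in \cite{samorodnitsky} and three-player strategies in \cite{bkm}. Naming neighbors by local colors is a standard device, also used in \cite{quantum}. The new steps are the conversion of a nonlocal game into a counting problem with an arbitrarily large gap, and the realization of that count as the rate of one link.

\section{Definitions}

Logarithms are binary and $[n]=\{1,\dots,n\}$. We write $P_{x^n,y^n}$ for the joint type and $\|\cdot\|_{TV}$ for half the $\ell_1$ norm.

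\begin{definition}[Network]
A \emph{topology} is a finite directed acyclic graph without parallel links. An \emph{instance} gives each node $v$ a finite source alphabet $\mathbb X_v$ and a finite action alphabet $\mathbb Y_v$, either of which may be a singleton. It also gives a distribution $p_0$ for $X=(X_v)_v$ and a target $p$ for $(X,Y)$ whose $X$-marginal is $p_0$. The instance is \emph{rational} if $p$ is rational.
\end{definition}

\begin{definition}[Coordination code]
The source block $X^n$ is i.i.d.\ with law $p_0$. In a code with rates $(R_\ell)$, link $\ell$ carries one of $\lceil2^{nR_\ell}\rceil$ messages. The outgoing messages and the actions $Y_v^n$ of node $v$ are functions of $X_v^n$ and the incoming messages.
\end{definition}

\begin{definition}[$\Delta$-empirical coordination \cite{mylonakis}]
The pair $((R_\ell),\Delta)$ is \emph{achievable} if, for all large $n$, some code with these rates satisfies
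\[
\E\|P_{X^n,Y^n}-p\|_{TV}\leq\Delta .
\]
The \emph{rate-distortion-coordination region} is the closure of the set of achievable pairs.
\end{definition}

Randomized codes give the same region, because their randomness can be fixed at its best value.

\begin{definition}[Optimal rate and fidelity]
$R^*(\Delta)$ is the least sum rate in the region at tolerance $\Delta$, or $\infty$ if there is none. $\Delta^*(R)$ is the least tolerance in the region at sum rate at most $R$.
\end{definition}

The next two definitions describe the counting problem behind our construction.

\begin{definition}[Chart system]
A \emph{chart system} consists of integers $k\leq r$, a nonempty finite set $\cQ$ of questions, a finite set of blocks, and a finite set $\cC$ of charts. Elements of $[r]$ are called colors. Each block $B$ has a support $S(B)\subseteq[r]$ of size $k$. A chart consists of a block $B_x$ for each $x\in\cQ$ and a \emph{root color} that lies in every $S(B_x)$. The chart \emph{uses} the colors in $\bigcup_xS(B_x)$.
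\end{definition}

\begin{definition}[Atlas]
An \emph{atlas} on a nonempty finite set $\Omega$ assigns to each $i\in\Omega$ a chart, with root color $c_i$ and blocks $B_{i,x}$, and a pointer map $j_i$ from $[r]$ to some superset of $\Omega$, with $j_i(c_i)=i$. The \emph{record} of $(i,x)$ is
\[
\big(x,\ B_{i,x},\ j_i|_{S(B_{i,x})}\big).
\]
The number of distinct records is denoted by $N$. The atlas is \emph{proper} if each $j_i$ maps the colors used by its chart injectively into $\Omega$.
\end{definition}

Distinct positions with the same record have distinct root colors. Hence $|\cQ||\Omega|/k\leq N\leq|\cQ||\Omega|$.

\section{Main result}

We attach finitely many instances to a Turing machine. In the intended code, the action of each node at time $i$ lists its own source symbols at the times $j_i(c)$. The receiver must also output a hash of the sender's symbols on each block.

The achievability part observes that equal records have equal hashes, so the link needs to carry only one hash per record. If the machine halts, there is an atlas with very few records.

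The converse part shows that no other code is better by more than a constant factor. A three-party addition test makes the sender's actions affine. A list test makes each entry depend on essentially one source symbol. This produces an atlas, and the code has to pay for each of its records. If the machine does not halt, every atlas has many records.

\begin{theorem}\label{th:main}
Fix a topology with at least three nodes and at least one link, a tolerance $\Delta\in[0,1)$, and an integer $K\geq2$. There is no algorithm that takes a rational instance on this topology and a rational $R>0$, answers ``yes'' whenever $R^*(0)\leq R$, and answers ``no'' whenever $R^*(\Delta)\geq KR$.
\end{theorem}

\begin{remark}
The algorithm is not required to halt on other inputs. The alphabets in the proof grow with the Turing machine. We make no claim about fixed alphabets or about the value of a single fixed instance.
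\end{remark}

We need three lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:atlas}
From a Turing machine and a positive integer $g$, one can compute a chart system with the following properties. If the machine halts, some proper atlas has $N=|\cQ||\Omega|/k$. If it does not halt, every atlas has $N\geq g|\cQ||\Omega|/k$.
\end{lemma}

\begin{lemma}\label{lem:pfr}
There is an absolute integer $C_0\geq1$ with the following property. Let $S\subseteq\F_2^d$, let $f,f':\F_2^d\to\F_2^{d'}$, and let $0<\kappa\leq1/2$. Suppose that independent uniform $u,u'$ satisfy
\[
\Pr\{u,u'\in S,\ f(u)+f(u')=f'(u+u')\}\geq\kappa .
\]
Then $f$ agrees with an affine map on at least $\kappa^{C_0}2^d$ points of $S$.
\end{lemma}

Put $\Sigma=\F_2^s$. Given a chart system, a \emph{hash} is a function $h$ from the triples $(x,B,f)$, with $f\in\Sigma^{S(B)}$, to $\F_2^b$. A \emph{$\gamma$-map} is a map on $\Sigma$ of the form
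\[
\psi(u)=\big(x,B,(A_cu+d_c)_{c\in S(B)}\big),
\]
where at least one of the matrices $A_c$ has rank at least $\gamma s$.

\begin{lemma}\label{lem:hash}
Fix a chart system, positive integers $b,D$, and finitely many rationals $\gamma\in(0,1]$. For all large $s$ there is a hash $h$ such that
\begin{equation}\label{eq:hash}
\Big|\E_u(-1)^{\xi\cdot u+\sum_{l=1}^m\mu_l\cdot h(\psi_l(u))}\Big|
\leq2^{-\gamma s/3}+\sum_{l=2}^m\Pr_u\{\psi_l(u)=\psi_1(u)\}
\end{equation}
for each of these $\gamma$, all $1\leq m\leq D$, all $\gamma$-maps $\psi_l$, all nonzero $\mu_l\in\F_2^b$, and all $\xi\in\Sigma$. Here $u$ is uniform on $\Sigma$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Choose a link $1\to2$ and a third node $3$. All other nodes get singleton alphabets. Fix a rational $\eta$ with $0<\eta<1-\Delta$.

\textbf{Parameters.} Given a Turing machine, apply Lemma \ref{lem:atlas} with $g=\lceil200C_0K/\eta\rceil$. If $\cC$ is empty, we already know that the machine does not halt, so assume it is not. Choose an integer $b\geq8$ such that
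\[
R\triangleq2b|\cQ|/k\geq\log(|\cC|+1).
\]
Put
\[
E=12C_0KR,\qquad\zeta=\eta/8,\qquad D_0=\lceil r/\zeta\rceil,\qquad D=D_0|\cQ|,
\]
and choose a multiple $a$ of $4$ with $a\geq12(E+1)/\zeta$. Let
\[
\gamma_l=\Big(\frac{\eta}{32rk^3D^3}\Big)^l,\qquad0\leq l\leq D_0 .
\]
Finally choose $s$ and $h$ such that every $\gamma=\gamma_l$ satisfies \eqref{eq:hash} and
\begin{equation}\label{eq:s}
2^{-\gamma s/3}+D2^{-\gamma s}\leq2^{-\gamma s/4},\qquad
\frac{\gamma s}{16k^2D^3}\geq b+\frac{4ark}{\eta}.
\end{equation}
By Lemma \ref{lem:hash}, an exhaustive search finds them.

\textbf{Sources and actions.} Let $U,U'\in\Sigma$ and $V\in\F_2^{s\times a}$ be independent and uniform. The source letters are
\[
X_1=U,\qquad X_2=U',\qquad X_3=(U+U',\ U+\im V),
\]
where $U+\im V$ is a coset, viewed as a subset of $\Sigma$. The actions are
\[
Y_1=(\chi,F),\qquad Y_2=\big(G,(y_x)_{x\in\cQ}\big),\qquad Y_3=\big(H,(L_c)_{c\in[r]}\big).
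\]
Here $\chi\in\cC$, $F,G,H\in\Sigma^r$, $y_x\in\F_2^b$, and each $L_c\subseteq\Sigma$ has at most $2^a$ elements. Let $\cW$ be the set of source-action letters that satisfy the following conditions.
\begin{itemize}
\item[(W1)] $F_c=U$ for the root color $c$ of $\chi$.
\item[(W2)] $F+G=H$.
\item[(W3)] $F_c\in L_c$ for every $c$.
\item[(W4)] $y_x=h(x,B_x,F|_{S(B_x)})$ for every $x$, where the $B_x$ are the blocks of $\chi$.
\end{itemize}

\textbf{Targets.} A proper atlas on $[n]$ defines a code of length $n$. At time $i$, node 1 outputs the chart of $i$. For each used color $c$, with $j=j_i(c)$, the nodes output
\[
F_c=U_j,\qquad G_c=U'_j,\qquad H_c=U_j+U'_j,\qquad L_c=U_j+\im V_j .
\]
For an unused color they output $0,0,0,\{0\}$. The value required by (W4) depends only on $U^n$ and the record of $(i,x)$. Node 1 sends these values, which takes $bN$ bits, and node 2 outputs them.

Every letter of this code lies in $\cW$. As the atlas is proper, the law of letter $i$ depends only on its chart $\chi$. Call this law $p_\chi$. Every $\chi$ occurs in a proper atlas: take $\Omega=\mathbb Z_r$, give each position the chart $\chi$, and put $j_i(c)=i+c-c_i$. So each $p_\chi$ is the expected joint type of a code of rate at most $b|\cQ|$.

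Our targets are the mixtures $p_\nu=\sum_\chi\nu(\chi)p_\chi$, where $\nu$ ranges over the distributions on $\cC$ whose values are multiples of $1/(k|\cC|)$. This is a finite computable list of rational instances, and $p_\nu(\cW)=1$ for each of them.

\textbf{Achievability.} Suppose that the machine halts. The atlas of Lemma \ref{lem:atlas} gives a code of rate $b|\cQ|/k$. Let $\nu_0$ be the empirical distribution of its charts. Round each $(1-1/k)\nu_0(\chi)$ up to a multiple of $1/(k|\cC|)$. The rounded values sum to at most one. Hence some $\nu$ on the list has the form $(1-1/k)\nu_0+\nu_1/k$, with $\nu_1$ a rational distribution.

Time sharing gives a finite code with expected joint type exactly $p_\nu$ and rate at most
\[
(1-1/k)\,b|\cQ|/k+b|\cQ|/k\leq R .
\]
Repeat this code, as in \cite{mylonakis}. By the law of large numbers the joint type converges to $p_\nu$. Thus $R^*(0)\leq R$ for this target.

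\textbf{Converse.} Suppose that the machine does not halt. We claim that for every $n$ and every code \emph{without communication},
\begin{equation}\label{eq:key}
\Pr\{\text{at least $\eta n$ letters lie in $\cW$}\}\leq2^{-KRn}.
\end{equation}
Assume that \eqref{eq:key} fails. From now on $U,U',V$ denote whole blocks, and $V$ acts as a block diagonal matrix. A \emph{coordinate} is an index $j\in[n]$, which carries the $s$ bits of $U_j$.

There are at most $(|\cC|+1)^n\leq2^{Rn}$ ways to choose a set of positions and a chart for each of them. So there are a fixed $\Omega\subseteq[n]$ with $|\Omega|\geq\eta n$ and fixed charts $\chi_i$ such that the event
\[
\cE=\{\text{for all $i\in\Omega$, letter $i$ lies in $\cW$ and has chart $\chi_i$}\}
\]
has probability at least $\epsilon\triangleq2^{-2KRn}\leq1/4$. An \emph{entry} is a pair $w=(i,c)\in\Omega\times[r]$. We regard $F$, $G$ and $H$ as vectors indexed by the entries.

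\emph{Step 1: the sender's action is affine on a large set.}
Let $S=\{u:\Pr(\cE\mid U=u)\geq\epsilon/2\}$. Then $\Pr(\cE,\ U\in S)\geq\epsilon/2$.

Put $W=U+U'$ and $\tilde U=U+VZ$, where $Z\in(\F_2^a)^n$ is uniform and independent of everything else. Given $W$, $V$ and the cosets $U_j+\im V_j$, the pairs $(U,W+U)$ and $(\tilde U,W+\tilde U)$ are independent samples of the first two sources. By the Cauchy--Schwarz inequality, with probability at least $\epsilon^2/4$ both samples satisfy $\cE$ and have first component in $S$. Node 3 acts identically on the two samples, so (W2) then gives
\begin{equation}\label{eq:pair}
U,\tilde U\in S,\qquad F(U)+F(\tilde U)=G(U')+G(U'+U+\tilde U).
\end{equation}

Let $I=\{j:Z_j=0\}$. We have $\Pr\{|I|>\zeta n\}\leq2^{n-a\zeta n}\leq\epsilon^2/8$. We may therefore fix a set $I$ with $|I|\leq\zeta n$, a value $u_I$ of $U_I$, and a value of $U'$, so that \eqref{eq:pair} has conditional probability at least $\epsilon^2/8\geq\epsilon^4$.

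If $Z_j\neq0$, then $V_jZ_j$ is uniform. Under our conditioning, $U$ and $\tilde U$ are thus independent and uniform on the subcube $\{U_I=u_I\}$. Lemma \ref{lem:pfr} gives an affine map $\Phi$ on this subcube that agrees with $F$ on a subset of $S$ of relative density at least $\epsilon^{4C_0}$ in the subcube. By (W1), we may take the root entry of $\Phi$ at position $i$ to be $U_i$.

For the rest of the argument, let $U$ be uniform on the subcube, and let $U',V$ again be independent of it and uniform. By the definition of $S$,
\begin{equation}\label{eq:affine}
\Pr\{\cE,\ F(U)=\Phi(U)\}\geq\epsilon^{4C_0}\epsilon/2\geq\epsilon^{6C_0}=2^{-En}.
\end{equation}

\emph{Step 2: each entry depends on essentially one coordinate.}
Let $M$ be the binary matrix of the linear part of $\Phi$. Its rows are grouped by entries, and its columns by coordinates outside $I$. For a set $T$ of entries, let $M_T$ consist of their rows.

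Given $W$, $V$ and the cosets, the lists $L_c$ are fixed, and the entries of $\Phi(U)$ in $T$ are uniform on an affine space of dimension $\rk(M_TV)$. So (W3) and \eqref{eq:affine} give
\begin{equation}\label{eq:list}
2^{-En}\leq2^{a|T|}\,\E_V2^{-\rk(M_TV)}=2^{a|T|}\,\E_v2^{-a\,\mathrm{wt}(vM_T)}.
\end{equation}
Here $v$ is a uniform row vector, and $\mathrm{wt}$ counts the coordinates on which a row is nonzero. The equality holds because both expectations equal $\Pr\{vM_TV=0\}$.

We now grow an invertible submatrix of $M$, with row set $\mathsf P$ and column set $\mathsf Q$, both initially empty. Let
\[
M'=M-M_{\cdot,\mathsf Q}\,M_{\mathsf P,\mathsf Q}^{-1}\,M_{\mathsf P,\cdot}
\]
be the Schur complement. Call a coordinate \emph{heavy} if it contains more than $a/4$ columns of $\mathsf Q$. Suppose that for some entry $w$ the matrix $M'_w$ has $3a/2$ independent columns, all in non-heavy coordinates and at most $3a/4$ in each. Then add these columns to $\mathsf Q$, and add to $\mathsf P$ a set of $3a/2$ rows of $w$ on which they are independent. The enlarged submatrix is invertible. Continue for as long as possible, say for $m$ rounds.

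Let $T$ be the set of entries used, so $|T|\leq m$. Each coordinate $j$ contains $q_j\leq a$ columns of $\mathsf Q$, and the bits of $vM_T$ on $\mathsf Q$ are independent and uniform. Hence
\[
\E_v2^{-a\,\mathrm{wt}(vM_T)}\leq\prod_j(2^{-q_j}+2^{-a})\leq2^{n-3am/2}.
\]
By \eqref{eq:list}, $m\leq2(E+1)n/a$. So there are at most $6m\leq\zeta n$ heavy coordinates, and $|\mathsf P|\leq an/4$.

For each entry $w$, take a maximal independent set of columns of the final $M'_w$ in non-heavy coordinates, with at most $3a/4$ in each. It has fewer than $3a/2$ members, so it reaches the limit $3a/4$ in at most one coordinate $j(w)$. Its span contains the columns of all other non-heavy coordinates. Consequently
\begin{equation}\label{eq:sparse}
\Phi_w(U)=A_wU_{j(w)}+(\text{a function of $\Xi U$ and the heavy coordinates}),
\end{equation}
where the first term is absent if no such $j(w)$ exists. The single linear map $\Xi$ collects $M_{\mathsf P,\cdot}$ and the remainders of all entries, each of rank below $3a/2$. Thus $\rk\Xi\leq2arn$. For a root entry at position $i\notin I$, we use the representation in which $j(w)=i$ and $A_w$ is the identity.

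\emph{Step 3: extracting an atlas.}
Call a coordinate \emph{frozen} if it lies in $I$, is heavy, or equals $j(w)$ for more than $D_0$ entries. At most $3\zeta n$ coordinates are frozen. The others are \emph{free}. By the pigeonhole principle, there is $l<D_0$ such that at most $rn/D_0\leq\zeta n$ entries satisfy
\[
\gamma_{l+1}s\leq\rk A_w<\gamma_ls .
\]
Put $\gamma=\gamma_l$. Delete from $\Omega$ the frozen positions and the positions of these entries. The remaining set $\Omega'$ has at least $\eta n/2$ elements.

Append to $\Xi$ all maps $A_wU_{j(w)}$ of rank below $\gamma_{l+1}s$. Now
\begin{equation}\label{eq:xi}
\rk\Xi\leq(2a+\gamma_{l+1}s)rn .
\end{equation}
By \eqref{eq:affine}, we can fix $U'$, and with it the values $y_x$ at all times, so that $\Phi(U)$ satisfies (W4) on $\Omega$ with probability at least $2^{-En}$. Next fix the frozen coordinates and the value of $\Xi U$ so that this bound persists. The free coordinates are then uniform on an affine subspace $\mathcal A$ of codimension at most $\rk\Xi$.

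On $\mathcal A$, every entry $(i,c)$ with $i\in\Omega'$ is given either by a constant or by an expression $AU_j+d$ with $j$ free and $\rk A\geq\gamma s$. Put $j_i(c)=\bot$ in the first case and $j_i(c)=j$ in the second. Together with the charts $\chi_i$, this is an atlas on $\Omega'$. By Lemma \ref{lem:atlas},
\begin{equation}\label{eq:N}
N\geq\frac{g|\cQ|\eta n}{2k}\geq\frac{\eta n}{2k}.
\end{equation}

\emph{Step 4: the code pays for every record.}
For each record choose one pair $(i,x)$ that has it, and let $\tau(U)$ be the corresponding argument of $h$ in (W4). The expressions above define these $N$ maps $\tau$ for all values of the free coordinates. Each $\tau$ involves between $1$ and $k$ free coordinates, and each free coordinate occurs in at most $D$ of the maps.

First let all free coordinates be independent and uniform. Two different maps $\tau,\tau'$ take the same value with probability at most $2^{-\gamma s}$. Indeed, either their pairs $(x,B)$ differ, or at some color one of them reads $AU_j+d$ while the other does not depend on $U_j$ at that color.

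Take masks $\mu_\tau\in\F_2^b$, more than $N/2$ of them nonzero, and put
\[
f_\mu(U)=(-1)^{\sum_\tau\mu_\tau\cdot h(\tau(U))}.
\]
Consider only the maps with nonzero masks. They involve at least $N/(2D)$ coordinates. The neighborhood of such a coordinate consists of all coordinates that share one of these maps with it, itself included, and has size at most $kD$. We can greedily choose at least $N/(2k^2D^3)$ coordinates with pairwise disjoint neighborhoods.

Let $\xi$ be any linear functional. Given the unchosen coordinates, the expectation of $(-1)^{\xi(U)}f_\mu(U)$ is, up to sign, a product of one factor for each chosen coordinate. Each factor is bounded by \eqref{eq:hash} and depends only on its own neighborhood. By \eqref{eq:s}, its mean absolute value is at most $2^{-\gamma s/4}$. By independence,
\[
\big|\E(-1)^{\xi(U)}f_\mu(U)\big|\leq2^{-\gamma sN/(8k^2D^3)}.
\]
The mean of $f_\mu$ on $\mathcal A$ is a signed sum of at most $2^{\rk\Xi}$ such expectations. From \eqref{eq:xi}, \eqref{eq:N} and the definition of $\gamma_{l+1}$,
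\[
\rk\Xi\leq\frac{4arkN}{\eta}+\frac{\gamma sN}{16k^2D^3}.
\]
So \eqref{eq:s} gives $|\E_{\mathcal A}f_\mu|\leq2^{-bN}$.

At most $2^{N+bN/2}$ mask vectors have $N/2$ or fewer nonzero masks. By Fourier inversion, the probability on $\mathcal A$ that all $N$ hashes take prescribed values is at most
\[
2^{-bN}\big(2^{N+bN/2}+1\big)\leq2^{-bN/4}.
\]
Therefore $En\geq bN/4\geq g\eta Rn/16$. This says $g\leq192C_0K/\eta$, contrary to the choice of $g$. We have proved \eqref{eq:key}.

\emph{Step 5: restoring communication.}
Consider any code on the given topology with sum rate $R'<KR$. It has $O(2^{R'n})$ possible tuples of messages. Substituting a fixed tuple into the action functions gives a code without communication. By \eqref{eq:key} and a union bound, the probability that at least $\eta n$ letters lie in $\cW$ is $O(2^{-(KR-R')n})$. Since $p_\nu(\cW)=1$,
\[
\E\|P_{X^n,Y^n}-p_\nu\|_{TV}\geq1-\eta-o(1).
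\]
As $1-\eta>\Delta$, every target on the list has $R^*(\Delta)\geq KR$.

Finally, suppose that the algorithm in the theorem exists, and run it in parallel on the whole list. If the machine halts, one run answers ``yes''. If it does not halt, all runs answer ``no''. This decides the halting problem, which is impossible.
\end{IEEEproof}

\begin{remark}
Step 5 uses only the number of transcripts. The lower bound $KR$ therefore also holds for interactive protocols in which all nodes hear all messages.
\end{remark}

\begin{remark}
In the general framework of \cite{cuff,mylonakis}, a node either observes or acts. Split each of our three nodes into an observer and an actor, joined by a link of rate $\lceil\log|\mathbb X_v|\rceil$. Raising that rate gives the actor nothing more. Thus, in a six-node network of that framework, no algorithm distinguishes perfect coordination at given rates from failure of $\Delta$-coordination at $K$ times those rates.
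\end{remark}

\section{Examples}

We first treat the topologies that Theorem \ref{th:main} leaves out. The next two lemmas are standard, and we include them to complete the classification.

\begin{lemma}\label{lem:nolink}
In a topology without links, $\Delta^*$ is the distance from $p$ to the convex hull of the laws of $(X,(f_v(X_v))_v)$, taken over all maps $f_v:\mathbb X_v\to\mathbb Y_v$.
\end{lemma}
\begin{IEEEproof}
Time sharing achieves every point of the hull. Conversely, once the source letters at all other times are fixed, the letter at time $i$ has one of the listed laws. So the expected joint type lies in the hull, and Jensen's inequality applies.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
For two nodes and the link $1\to2$, $\Delta^*(R)$ is the minimum of $\|q_{X,Y}-p\|_{TV}$ over the laws
\[
q=p_0(x_1,x_2)\,q(t,y_1|x_1)\,q(y_2|t,x_2)
\]
with $I(X_1;T|X_2)\leq R$ and $|\mathbb T|\leq|\mathbb X_1||\mathbb X_2||\mathbb Y_1||\mathbb Y_2|+1$.
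\end{lemma}
\begin{IEEEproof}
Wyner--Ziv coding \cite{wz} gives both nodes a sequence $T^n$ that is jointly typical with the sources. They then draw their actions locally.

For the converse, let $J$ be the message and let $i$ be a uniform time. Take $T$ to consist of $i$, $J$, $X_1^{i-1}$ and all letters of $X_2^n$ other than the $i$th. The letter at time $i$ has the stated form, and
\[
nI(X_{1i};T|X_{2i})=I(X_1^n;J|X_2^n)\leq nR+1 .
\]
Jensen's inequality bounds its distance from $p$, and Carath\'eodory's theorem bounds $|\mathbb T|$. Compactness accounts for the closure.
\end{IEEEproof}

\begin{corollary}
For a fixed topology, with rational instances and rational rates as inputs, exactly one of the following holds.
\begin{enumerate}
\item The topology has no links or at most two nodes, and $\Delta^*(R)$ can be computed to any accuracy.
\item No algorithm approximates $\Delta^*(R)$ within a fixed additive error below $1/2$. Moreover, for every fixed $\Delta<1$, no algorithm approximates $R^*(\Delta)$ within a constant factor, even on instances where it is finite.
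\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Lemma \ref{lem:nolink} is a linear program. In Lemma \ref{lem:two} with $R>0$, time sharing with a trivial scheme for a fraction $\epsilon$ of the time creates slack $\epsilon R$ in rate and costs at most $\epsilon$ in distance. A grid search therefore converges at a computable speed. For $R=0$ the constraint is a system of polynomial equations, and the problem is decidable over the reals.

For all other topologies, either kind of approximation would contradict Theorem \ref{th:main} for suitable $\Delta$ and $K$. The instances in its proof have $R^*(0)\leq b|\cQ|<\infty$.
\end{IEEEproof}

The last example involves no link. For a finite three-player game, let $\omega_n$ be the largest probability with which classical players win all of $n$ independent copies played in parallel.

\begin{corollary}
No algorithm approximates $\lim_n-\frac1n\log\omega_n$ within a constant factor for all three-player games with a rational question distribution and $\omega_1>0$.
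\end{corollary}
\begin{IEEEproof}
The limit exists by supermultiplicativity. Take the questions $X_1,X_2,X_3$ and the winning set $\cW$. If the machine halts, the players use the atlas code and player 2 guesses the message, so the limit is at most $R$. Otherwise it is at least $KR$, by \eqref{eq:key}.
\end{IEEEproof}

\section{Appendix}

A \emph{game} has a finite set of vertices, a distribution on ordered pairs of vertices whose support is the set of edges, and a set of accepted answer pairs for each edge. Answers at a vertex $q$ are bit strings of a length $\ell_q\leq\ell$. A \emph{synchronous strategy} assigns to each vertex $q$ orthogonal projections $P_q^\beta$ on a common space $\mathbb C^d$, with $\sum_\beta P_q^\beta=I$. It answers $(\beta,\beta')$ on the edge $(q,q')$ with probability $\tr(P_q^\beta P_{q'}^{\beta'})/d$. We use the following part of the main theorem of \cite{bcv}.

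\begin{theorem}[{\cite[Theorem 1.1]{bcv}}]\label{th:bcv}
From a Turing machine one can compute a game with the following properties. If the machine does not halt, every synchronous strategy wins with probability at most $1/2$. If it halts, a strategy of the form
\[
P_q^\beta=\prod_{j=1}^{\ell_q}\frac{I+(-1)^{\beta_j}\sigma_{q,j}}2
\]
wins with probability one, where the $\sigma_{q,j}$ are signed permutation matrices that square to $I$, and $\sigma_{q,j}$ commutes with $\sigma_{q',j'}$ whenever $q=q'$ or $(q,q')$ is an edge.
\end{theorem}

We derive a system of tests from this game. A \emph{question} is an edge $x=(q,q')$, and its \emph{answers} are the accepted pairs $\alpha=(\beta,\beta')$. A random \emph{test} $e=(x,z,\pi)$ has a uniform question $x$ and one of three equally likely forms:
\[
z=q,\ \pi(\alpha)=\beta;\qquad z=q',\ \pi(\alpha)=\beta';\qquad z=*,\ \pi\text{ constant}.
\]
In the $t$-fold system, questions and answers are $t$-tuples, and a test consists of $t$ independent tests.

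In this section $\|\cdot\|$ is the Frobenius norm. For real positive semidefinite (PSD) matrices $M_x^\alpha$ of a common size, put
\[
M_e^\beta=\sum_{\alpha:\pi(\alpha)=\beta}M_x^\alpha,\qquad\bar M_z^\beta=\E[M_e^\beta\mid z].
\]
The next lemma adapts \cite{ds,dsv}.

\begin{lemma}\label{lem:rep}
From a game one can compute a rational $\theta\in(0,1)$ with the following property. If no synchronous strategy wins with probability above $1/2$, then for every $t$ and every PSD family for the $t$-fold system,
\begin{equation}\label{eq:rep}
\E_z\sum_\beta\|\bar M_z^\beta\|^2\leq\theta^t\,\E_x\Big\|\sum_\alpha M_x^\alpha\Big\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The general case follows from $t=1$ by induction. Write $x=(x_1,x')$, and likewise for the other tuples. For fixed $z',\beta'$, apply the case $t=1$ to the family
\[
(x_1,\alpha_1)\longmapsto\E\Big[\sum_{\pi'(\alpha')=\beta'}M_{x_1,x'}^{\alpha_1,\alpha'}\,\Big|\,z'\Big].
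\]
Sum over $\beta'$ and average over $z'$. Then, for fixed $x_1$, apply the case $t-1$ to the family $\sum_{\alpha_1}M_{x_1,x'}^{\alpha_1,\alpha'}$.

Let $t=1$. Normalize the expectation on the right of \eqref{eq:rep} to one, and let the left side be $1-\delta$. We construct a strategy that wins with probability $1-O(\delta^{1/4})$. All implied constants are computable from the numbers of edges and answers, so this yields $\theta$. We may assume that $\delta$ is small. We have
\[
\delta=\E_e\Big[\sum_{\beta\neq\beta'}\tr(M_e^\beta M_e^{\beta'})+\sum_\beta\|M_e^\beta-\bar M_z^\beta\|^2\Big],
\]
and every term is nonnegative. Say that $(q,\beta)$ and $(q',\beta')$ \emph{conflict} if $q=q'$ and $\beta\neq\beta'$, or if $(q,q')$ is an edge that rejects $(\beta,\beta')$. With $\rho=\bar M_*$, we get
\[
\|\rho\|^2=1-O(\delta),\qquad
\Big\|\rho-\sum_\beta\bar M_q^\beta\Big\|=O(\delta^{1/2}),\qquad
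\tr(\bar M_q^\beta\bar M_{q'}^{\beta'})=O(\delta^{1/2}),
\]
the last for conflicting pairs. For a rejected pair, this uses that an accepted answer ending in $\beta'$ cannot begin with $\beta$.

For a PSD matrix $A$, let $A(\lambda)$ project onto its eigenspaces with eigenvalue above $\sqrt\lambda$. Expanding in eigenbases of $A$ and of a second PSD matrix $B$ gives the following, with integrals over $\lambda>0$:
\begin{gather*}
\int\tr A(\lambda)=\|A\|^2,\qquad\int\tr(A(\lambda)B(\lambda))\leq\tr(AB),\\
\int\|A(\lambda)-B(\lambda)\|^2\leq\|A-B\|\,\|A+B\|.
\end{gather*}
The last bound is Connes' inequality. Its left side is $\sum_{i,j}w_{ij}|a_i^2-b_j^2|$, where $a_i,b_j$ are the eigenvalues and $w_{ij}$ the squared inner products of the eigenvectors, and Cauchy--Schwarz applies.

Take $A=\bar M_q^\beta$ and $B=\sum_{\beta'\neq\beta}\bar M_q^{\beta'}$. Write $A-B=A'-B'$ with $A',B'$ PSD and $A'B'=0$. Since $A-A'=B-B'$,
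\[
\|A-A'\|^2=\tr\big((A-A')(B-B')\big)\leq\tr(AB).
\]
So $A'$ is within $O(\delta^{1/4})$ of $A$, and $A'+B'$ is within $O(\delta^{1/4})$ of $\rho$. Put $\Pi=\rho(\lambda)$ and $\Pi_q^\beta=\bar M_q^\beta(\lambda)$. Because $A'(\lambda)\leq(A'+B')(\lambda)$, Connes' inequality gives $\int\|(I-\Pi)\Pi_q^\beta\|^2=O(\delta^{1/4})$. It follows that
\[
\Big\|\Pi-\sum_\beta\Pi_q^\beta\Big\|^2
=\tr\Pi-\sum_\beta\tr\Pi_q^\beta+2\sum_\beta\|(I-\Pi)\Pi_q^\beta\|^2+\sum_{\beta\neq\beta'}\tr(\Pi_q^\beta\Pi_q^{\beta'})
\]
also has integral $O(\delta^{1/4})$. Hence there is a $\lambda$ with $d=\tr\Pi>0$ such that
\[
\Pi\approx\sum_\beta\Pi_q^\beta\ \text{ for all $q$},\qquad
\Pi_q^\beta\Pi_{q'}^{\beta'}\approx0\ \text{ for all conflicting pairs},
\]
where $\approx$ means distance $O(\delta^{1/8}\sqrt d)$.

Identify the answers at $q$ with distinct consecutive positive integers, and put $T_q=\Pi(\sum_\beta\beta\Pi_q^\beta)\Pi$. Then $T_q\Pi_q^\beta\approx\beta\Pi_q^\beta$. On the range of $\Pi$, round each eigenvalue of $T_q$ to a nearest answer. This gives projections $P_q^\beta$ with sum $\Pi$. For $\beta'\neq\beta$,
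\[
\|P_q^{\beta'}\Pi_q^\beta\|\leq2\|(T_q-\beta I)\Pi_q^\beta\|.
\]
Therefore $P_q^\beta\approx P_q^\beta\Pi_q^\beta\approx\Pi\,\Pi_q^\beta\approx\Pi_q^\beta$. The $P_q^\beta$ form a synchronous strategy of dimension $d$ in which each rejected pair has probability $O(\delta^{1/4})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:atlas}]
Take the game of Theorem \ref{th:bcv}, and choose $t\geq1$ with $\theta^{-t/2}\geq g$. Let $\cQ$ be the question set of the $t$-fold system. Put $k=4^{\ell t}$ and $r=(k|\cQ|)^2$.

A block for $x$ consists of a set $S\subseteq[r]$ of size $k$ and real $r\times r$ orthogonal projections $Q_x^\alpha$. These are indexed by the answers to $x$, have entries in $k^{-1}\mathbb Z$, and sum to the coordinate projection onto $S$. There are finitely many blocks. For a test $e=(x,z,\pi)$, put $Q_e^\beta=\sum_{\pi(\alpha)=\beta}Q_x^\alpha$. A chart is a choice of a block for each $x$ and of a root color $c$ in all their supports, such that column $c$ of $Q_e^\beta$ depends only on $(z,\beta)$.

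Suppose that the machine halts. Take the $t$-fold tensor power of the perfect strategy. For each $x$, its projections $P_x^\alpha$ are joint eigenprojections of at most $2\ell t$ commuting signed permutation involutions. Their entries lie in $k^{-1}\mathbb Z$, and they are block diagonal along orbits whose sizes divide $k$. The projections of rejected answers vanish, so $\sum_{\pi(\alpha)=\beta}P_x^\alpha$ depends only on $(z,\beta)$.

Take the direct sum of $k$ copies of this strategy, with basis $\Omega$. For each $x$, group the copies of each orbit so that $\Omega$ is partitioned into cells of size exactly $k$. Let $\mathcal N(i)$ be the union, over all $x$, of the cells that contain $i$. Greedy coloring with $r$ colors makes the colors distinct within every $\mathcal N(i)$. Give $i$ the chart obtained by restricting the projections to its cells and renaming the elements by their colors. Let $j_i(c)$ be the element of $\mathcal N(i)$ of color $c$, and choose it arbitrarily if there is none. This atlas is proper and has one record for each question and cell. So $N=|\cQ||\Omega|/k$.

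Now suppose that the machine does not halt, and take any atlas. Write $i\sim_xi'$ if $(i,x)$ and $(i',x)$ have the same record. Define matrices indexed by $\Omega$ by
\[
M_x^\alpha(i,i')=\mathbf 1(i\sim_xi')\,Q_x^\alpha(c_i,c_{i'}),
\]
using the block common to $i$ and $i'$. Root colors are distinct within a class. So these matrices are PSD and sum to the identity, and the right side of \eqref{eq:rep} is $\theta^t|\Omega|$.

Let $v_{i,z}^\beta$ be column $c_i$ of $Q_e^\beta$ in the chart of $i$. Put
\[
f_z(i,i')=\Pr\{i\sim_xi'\mid z\},\qquad
w_z(i,i')=\mathbf 1\big(j_i(c_{i'})=i'\big)\sum_\beta v_{i,z}^\beta(c_{i'})^2 .
\]
For fixed $i$, each color contributes to at most one $i'$. Hence $\sum_{i'}w_z(i,i')\leq\sum_\beta\|v_{i,z}^\beta\|^2=1$. Also, $i\sim_xi'$ implies $j_i(c_{i'})=i'$. The left side of \eqref{eq:rep} therefore equals
\begin{equation}\label{eq:cs}
\E_z\sum_{i,i'}w_zf_z^2\geq\frac1{|\Omega|}\Big(\E_z\sum_{i,i'}w_zf_z\Big)^2 .
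\end{equation}

For a block and a test, the $k\times k$ matrix with entries $\sum_\beta Q_e^\beta(c,c')^2$ is PSD, by the Schur product theorem, and has unit row sums. So the entries of any principal $m\times m$ submatrix sum to at least $m^2/k$. Apply this to each class $T$ of $\sim_x$. There are $N$ classes in all, and their sizes sum to $|\cQ||\Omega|$. Thus
\[
\E_z\sum_{i,i'}w_zf_z\geq\E_x\sum_T\frac{|T|^2}k\geq\frac{|\cQ||\Omega|^2}{kN}.
\]
With \eqref{eq:rep} and \eqref{eq:cs}, this gives $N\geq\theta^{-t/2}|\cQ||\Omega|/k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:pfr}]
This is a known consequence of two results on a set $A$ in a finite vector space over $\F_2$, both stated for $J\geq2$.
\begin{itemize}
\item Balog--Szemer\'edi--Gowers \cite[Section 2.5]{taovu}: if $a_1+a_2=a_3+a_4$ has at least $|A|^3/J$ solutions in $A$, then some $A'\subseteq A$ has $|A'|\geq J^{-O(1)}|A|$ and $|A'+A'|\leq J^{O(1)}|A'|$.
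\item Polynomial Freiman--Ruzsa \cite{pfr}: if $|A+A|\leq J|A|$, then $A$ is covered by at most $2J^{12}$ cosets of a subspace of size at most $|A|$.
\end{itemize}
Let $A$ be the graph of $f$ on $S$. By Cauchy--Schwarz it has at least $\kappa^22^{3d}$ solutions of the above equation. The two results give a coset of size at most $2^d$ that contains $\kappa^{O(1)}2^d$ points of $A$. The projection of this coset to $\F_2^d$ is at least as large as that number, so its fibers have size at most $\kappa^{-O(1)}$. The coset is thus covered by that many graphs of affine maps. One of them contains $\kappa^{O(1)}2^d$ points of $A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:hash}]
Choose $h$ uniformly at random, and fix $\gamma$, the $\psi_l$, the $\mu_l$ and $\xi$. If $\psi_1(u)$ differs from all other $\psi_l(u)$, the sign at $u$ has mean zero over $h$. So the mean over $h$ of the average in \eqref{eq:hash} is bounded in absolute value by the sum on the right.

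Changing $h$ at one point $\omega$ changes the average by at most $2q_\omega$, where $q_\omega=\sum_l\Pr_u\{\psi_l(u)=\omega\}$. We have $q_\omega\leq D2^{-\gamma s}$ and $\sum_\omega q_\omega\leq D$. By McDiarmid's bounded differences inequality \cite{mcdiarmid}, a deviation above $2^{-\gamma s/3}$ has probability at most
\[
2\exp\Big(-\frac{2\cdot2^{-2\gamma s/3}}{\sum_\omega(2q_\omega)^2}\Big)\leq2\exp\Big(-\frac{2^{\gamma s/3}}{2D^2}\Big).
\]
There are only $2^{O(s^2)}$ choices of the fixed data. A union bound completes the proof.
\end{IEEEproof}

\end{document}
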